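\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for the Inexact Variable Metric Tseng Algorithm with Extrapolation from the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} We give a short proof of Tongnoi's weak convergence theorem for Tseng's algorithm with extrapolation from the past, variable metrics and summable errors. After a rescaling that makes the metrics monotone, all the required estimates follow from one telescoping inequality. No lemma on perturbed recursions or quasi-Fej\'er sequences is used, and the only result quoted from monotone operator theory is Minty's theorem. The proof also enlarges the stepsize bound from $1/(\sqrt{10}\mu\beta)$ to $1/(2\mu\beta)$, which is best possible.

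\section{Introduction}

Optimality conditions in convex minimization, saddle point problems and variational inequalities often take the following form.

\medskip
\noindent\textbf{Problem 1} Let $\Hcal$ be a real Hilbert space, let $A:\Hcal\to2^{\Hcal}$ be maximally monotone, and let $B:\Hcal\to\Hcal$ be monotone and $\beta$-Lipschitzian, where $\beta>0$. Assuming that such a point exists,
\[
\text{find}\quad \bar x\in\Hcal\quad\text{such that}\quad 0\in A\bar x+B\bar x .
\]

Two standard methods for Problem 1 are instances of the scheme (see \cite{Bohm})
\begin{equation}\label{general}
p_n=J_{\gamma A}(x_n-\gamma Bz_n),\qquad x_{n+1}=p_n+\gamma(Bz_n-Bp_n).
\end{equation}
\begin{enumerate}
\item The choice $z_n=x_n$ is Tseng's forward-backward-forward algorithm \cite{Tseng}. Errors were admitted by Brice\~no-Arias and Combettes \cite{BAC}, and variable metrics by V\~u \cite{Vu}.
\item The choice $z_n=p_{n-1}$ reuses an old value of $B$, an idea of Popov \cite{Popov} known as extrapolation from the past. It gives the forward-reflected-backward method of Malitsky and Tam \cite{MT}, which converges for $0<\gamma<1/(2\beta)$. Shehu \cite{Shehu} showed that this range cannot be enlarged.
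\end{enumerate}

Tongnoi \cite[Theorem 10]{Tongnoi} proved that the second method still converges with summable errors and variable metrics of norm at most $\mu$, provided the stepsizes are bounded by some $\lambda<1/(\sqrt{10}\mu\beta)$. That proof compares each line of the algorithm with an error-free copy and carries the errors and the changes of metric through expansions of squared norms. It then makes three passes, which give boundedness, summability and quasi-Fej\'er monotonicity in turn, and it concludes with the theory of Combettes and V\~u \cite{CV}. The shorter analyses that we know, such as \cite{MT,MBG}, concern exact iterations in a fixed metric.

Our proof rests on two observations. First, the algorithm sees the stepsize $\gamma_n$ and the metric $U_n$ only through the product $\gamma_nU_n$. We can therefore move a scalar from one to the other and make the norms decrease with $n$. Second, the energy can be chosen as a sum of two squares. The errors then change its \emph{square root} by a summable amount that does not depend on the size of the iterates, so boundedness need not be established beforehand. Adding the remaining errors to this square root gives a quantity whose squares telescope, and one pass suffices.

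The ingredients have precedents. Inequality \eqref{fourpoint} below is the usual starting point for methods of Tseng's type \cite{Tseng,SS}. For exact iterations in a fixed metric, the closest estimates are those of Morin, Banert and Giselsson \cite[Lemma 3.1]{MBG} and of Mu\~noz Garc\'ia and Rold\'an \cite[Proposition 4.3]{MR}. In the notation of \eqref{general}, they add to $\|x_n-z\|^2$ a multiple of $\|p_{n-1}-p_{n-2}\|^2$ and of $\|x_n-p_{n-1}\|^2$, respectively, and our energy is of the second kind. Dividing by a convergent product and adding the tail of a series are classical devices for scalar recursions \cite{RS}, and measuring errors in unsquared norms is standard for quasi-Fej\'er sequences \cite{Combettes}. What we add is an arrangement of these devices in which the inexact variable metric case costs only a few lines more than the exact one.

Section 2 fixes the notation and proves two standard facts about weak limits. Section 3 contains the theorem and its proof. Section 4 transfers the larger stepsize range to primal-dual inclusions.

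\section{Preliminaries}

The scalar product and norm of $\Hcal$ are written $\inner{\cdot}{\cdot}$ and $\|\cdot\|$, weak convergence is written $\rightharpoonup$, and $\Nbb=\{0,1,\dots\}$. For $A:\Hcal\to2^{\Hcal}$ we put $\zer A=\{x\mid 0\in Ax\}$ and $J_A=(\Id+A)^{-1}$. We use \emph{Minty's theorem} in the following form: if $A$ is maximally monotone, then $J_A$ is single-valued, defined on all of $\Hcal$ and nonexpansive (see \cite[Theorem 21.1 and Chapter 23]{BC}).

For bounded self-adjoint operators, $U\preccurlyeq V$ means that $\inner{Uh}{h}\le\inner{Vh}{h}$ for all $h\in\Hcal$. For $\alpha>0$, let $\mathcal P_\alpha(\Hcal)$ be the set of such operators with $\alpha\Id\preccurlyeq U$. Each $U\in\mathcal P_\alpha(\Hcal)$ is invertible, and completing the square gives
\[
\inner{U^{-1}h}{h}=\max_{g\in\Hcal}\big(2\inner{h}{g}-\inner{Ug}{g}\big),
\]
so inversion reverses the order. An operator $A$ is monotone if and only if $UA$ is monotone for the scalar product $\inner{U^{-1}\cdot}{\cdot}$. The same is then true of maximal monotonicity, so $J_{UA}$ is single-valued and everywhere defined when $A$ is maximally monotone.

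We shall work with sequences $(U_n)_{n\in\Nbb}$ in $\mathcal P_\alpha(\Hcal)$ such that
\begin{equation}\label{mono}
(\forall n\in\Nbb)\qquad \alpha\Id\preccurlyeq U_n\preccurlyeq U_{n+1}\preccurlyeq\Id .
\end{equation}
For such a sequence, write $\inner{g}{h}_n=\inner{U_n^{-1}g}{h}$ and $\|h\|_n=\inner{h}{h}_n^{1/2}$. Then, for all $h\in\Hcal$,
\begin{equation}\label{norms}
\|h\|\le\|h\|_{n+1}\le\|h\|_n\le\alpha^{-1/2}\|h\|
\qquad\text{and}\qquad
\|U_nh\|_n=\inner{U_nh}{h}^{1/2}\le\|h\| .
\end{equation}

The next two lemmas are known, and we prove them to keep the paper self-contained. The first uses the classical contraction argument for the maximality of $A+B$ \cite{Brezis}. The second is Opial's argument \cite{Opial} for decreasing norms; a more general version is in \cite{CV}.

\begin{lemma}\label{closed}
Let $A$ and $B$ be as in Problem 1. If $u_n\in(A+B)w_n$, $w_n\rightharpoonup x$ and $u_n\to0$, then $x\in\zer(A+B)$.
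\end{lemma}

\begin{proof}
Fix $t\in(0,1/\beta)$. The contraction $h\mapsto J_{tA}(x-tBh)$ has a fixed point $h$, and $x-h\in t(A+B)h$. By monotonicity, $0\le\inner{w_n-h}{tu_n-(x-h)}\to-\|x-h\|^2$. Hence $h=x$ and $0\in(A+B)x$.
\end{proof}

\begin{lemma}\label{opial}
Assume \eqref{mono}. Let $(x_n)_{n\in\Nbb}$ be a bounded sequence such that $\|x_n-z\|_n$ converges for each of its weak sequential cluster points $z$. Then $(x_n)_{n\in\Nbb}$ converges weakly.
\end{lemma}

\begin{proof}
It suffices to show that $d=z-z'$ vanishes for any two such cluster points $z,z'$. For $m\le n$, the operator $T=U_m^{-1}-U_n^{-1}$ satisfies $0\preccurlyeq T\preccurlyeq\alpha^{-1}\Id$, so $\alpha\|Td\|^2\le\inner{Td}{d}=\|d\|_m^2-\|d\|_n^2$. Since $\|d\|_n$ converges by \eqref{norms}, the sequence $(U_n^{-1}d)_{n\in\Nbb}$ is Cauchy. Its limit $g$ satisfies $\inner{d}{g}\ge\|d\|^2$. The convergent sequence
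\[
\|x_n-z'\|_n^2-\|x_n-z\|_n^2=\inner{2x_n-z-z'}{U_n^{-1}d}
\]
has both $\inner{d}{g}$ and $-\inner{d}{g}$ as subsequential limits. Thus $\inner{d}{g}=0$ and $d=0$.
\end{proof}

\section{Convergence of the Variable Metric Algorithm with Error Terms}

We now state Tongnoi's theorem, with the constant $\sqrt{10}$ replaced by $2$.

\begin{theorem}\label{main}
Let $A:\Hcal\to2^{\Hcal}$ be maximally monotone and let $B:\Hcal\to\Hcal$ be monotone and $\beta$-Lipschitzian, with $\beta>0$ and $\zer(A+B)\neq\emptyset$. Let $\alpha>0$, let $(\eta_n)_{n\in\Nbb}$ be nonnegative and summable, and let $(U_n)_{n\in\Nbb}$ in $\mathcal P_\alpha(\Hcal)$ satisfy
\[
\mu=\sup_{n\in\Nbb}\|U_n\|<+\infty\qquad\text{and}\qquad(\forall n\in\Nbb)\quad U_n\preccurlyeq(1+\eta_n)U_{n+1}.
\]
Suppose that $0<\gamma_n\le\lambda<\frac{1}{2\mu\beta}$ for all $n$, that $\liminf_{n\to+\infty}\gamma_n>0$, and that $(a_n)_{n\in\Nbb}$, $(b_n)_{n\in\Nbb}$, $(c_n)_{n\in\Nbb}$ are absolutely summable in $\Hcal$. Starting from any $x_0,p_{-1}\in\Hcal$, define
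\begin{equation}\label{alg}
(\forall n\in\Nbb)\quad
\begin{cases}
y_n=x_n-\gamma_nU_n(Bp_{n-1}+a_n),\\
p_n=J_{\gamma_nU_nA}(y_n)+b_n,\\
q_n=p_n-\gamma_nU_n(Bp_n+c_n),\\
x_{n+1}=x_n-y_n+q_n.
\end{cases}
\end{equation}
Then there is a point $\bar x\in\zer(A+B)$ such that
\begin{enumerate}[label=(\roman*)]
\item $\sum_{n\in\Nbb}\|x_n-p_n\|^2<+\infty$ and $\sum_{n\in\Nbb}\|y_n-q_n\|^2<+\infty$;
\item $x_n\rightharpoonup\bar x$ and $p_n\rightharpoonup\bar x$.
\end{enumerate}
\end{theorem}

\begin{remark}
Two comments on the stepsize bound are in order.
\begin{enumerate}[label=(\roman*)]
\item Since $2<\sqrt{10}$, Theorem \ref{main} contains \cite[Theorem 10]{Tongnoi}. The bound $1/(2\mu\beta)$ is mentioned in \cite[Remark 11(iii)]{Tongnoi} for the case without errors.
\item The theorem fails for $\lambda=1/(2\mu\beta)$, by the example of Shehu \cite[Theorem 1]{Shehu}. Identify $\mathbb R^2$ with $\mathbb C$, let $A$ and $B$ both be multiplication by $\mathrm i$, and take $U_n=\Id$, $\gamma_n=1/2$ and no errors. Then \eqref{alg} is satisfied by the nonconvergent sequences
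\[
p_n=(-\mathrm i)^n,\qquad x_n=\tfrac{1+\mathrm i}{2}\,p_n,\qquad y_n=\big(1+\tfrac{\mathrm i}{2}\big)p_n,\qquad q_n=\big(1-\tfrac{\mathrm i}{2}\big)p_n .
\]
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We rescale the metrics, estimate one iteration, and then absorb the errors. This leads to inequality \eqref{key}, from which we read off both assertions.

\medskip
\noindent\emph{Step 1: rescaling.} Put $\pi_n=\prod_{k\ge n}(1+\eta_k)$. Then $1\le\pi_n\le\pi_0<+\infty$, $\pi_n\to1$ and $U_n/\pi_n\preccurlyeq U_{n+1}/\pi_{n+1}$. Replace $U_n$ by $U_n/(\mu\pi_n)$, $\gamma_n$ by $\mu\pi_n\gamma_n$, and $\alpha$ by $\alpha/(\mu\pi_0)$. The iteration \eqref{alg} is unchanged, and now \eqref{mono} and \eqref{norms} hold. The new stepsizes satisfy $\inf\gamma_n>0$ and $\limsup\gamma_n\beta\le\lambda\mu\beta<1/2$. Discarding finitely many iterations, which affects neither (i) nor (ii), we may assume that $\gamma_n\beta\le\kappa$ for all $n$ and some $\kappa<1/2$.

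\medskip
\noindent\emph{Step 2: one iteration.} Let
\[
w_n=J_{\gamma_nU_nA}(y_n)=p_n-b_n,\qquad v_n=x_n-y_n+w_n-\gamma_nU_nBw_n .
\]
These are the values that $p_n$ and $x_{n+1}$ would take if $b_n=c_n=0$. Put
\[
r_n=\|x_n-w_n\|,\qquad s_n=\|x_n-p_{n-1}\|+\|a_n\|/\beta .
\]
By \eqref{norms} and the Lipschitz continuity of $B$,
\begin{equation}\label{lip}
\|v_n-w_n\|_n=\|\gamma_nU_n(Bp_{n-1}-Bw_n+a_n)\|_n\le\kappa(r_n+s_n).
\end{equation}
Since $y_n-w_n\in\gamma_nU_nAw_n$, we have $x_n-v_n=\gamma_nU_nu_n$ for some $u_n\in(A+B)w_n$. Fix $z\in\zer(A+B)$. Monotonicity gives $\inner{u_n}{w_n-z}\ge0$, that is,
\begin{equation}\label{fourpoint}
0\le2\inner{x_n-v_n}{w_n-z}_n=\|x_n-z\|_n^2-\|x_n-w_n\|_n^2-\|v_n-z\|_n^2+\|v_n-w_n\|_n^2 .
\end{equation}
Define
\[
D_n=\big(\|x_n-z\|_n^2+s_n^2\big)^{1/2},\qquad E_n=\big(\|v_n-z\|_n^2+\|v_n-w_n\|_n^2\big)^{1/2}.
\]
Using \eqref{fourpoint} and $\|x_n-w_n\|_n\ge r_n$, and then \eqref{lip}, we obtain
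\begin{equation}\label{descent}
D_n^2-E_n^2\ge r_n^2+s_n^2-2\|v_n-w_n\|_n^2\ge(1-4\kappa^2)(r_n^2+s_n^2)\ge0 .
\end{equation}

\medskip
\noindent\emph{Step 3: the errors.} Let $e_n=x_{n+1}-v_n=b_n+\gamma_nU_n(Bw_n-Bp_n-c_n)$. As $\|Bw_n-Bp_n\|\le\beta\|b_n\|$, it follows from \eqref{norms} that $\sum_{n}\|e_n\|_n<+\infty$ and that
\[
\|x_{n+1}-z\|_{n+1}\le\|v_n-z\|_n+\|e_n\|_n,\qquad
s_{n+1}\le\|v_n-w_n\|_n+\|e_n\|_n+\|b_n\|+\|a_{n+1}\|/\beta .
\]
By the triangle inequality in $\mathbb R^2$, we get $D_{n+1}\le E_n+\varepsilon_n$, where $\varepsilon_n=2\|e_n\|_n+\|b_n\|+\|a_{n+1}\|/\beta$ is summable. Put $\tau_n=\sum_{k\ge n}\varepsilon_k$ and $R_n=D_n+\tau_n$. Then $0\le R_{n+1}\le E_n+\tau_n$, and $E_n\le D_n$ by \eqref{descent}. Hence
\begin{equation}\label{key}
R_n^2-R_{n+1}^2\ge(D_n+\tau_n)^2-(E_n+\tau_n)^2\ge D_n^2-E_n^2\ge(1-4\kappa^2)(r_n^2+s_n^2).
\end{equation}

\medskip
(i) Summing \eqref{key} gives $\sum_n(r_n^2+s_n^2)\le R_0^2/(1-4\kappa^2)$. The assertion follows, because
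\[
\|x_n-p_n\|\le r_n+\|b_n\|,\qquad \|y_n-q_n\|=\|x_n-x_{n+1}\|\le\|x_n-p_n\|+s_{n+1}.
\]

(ii) By \eqref{key}, $(R_n)_{n\in\Nbb}$ is nonincreasing, so it converges. Since $\tau_n\to0$ and $s_n\to0$, the sequence $\|x_n-z\|_n$ converges, and this holds for every $z\in\zer(A+B)$. In particular $(x_n)_{n\in\Nbb}$ is bounded. Moreover, $x_n-w_n\to0$, and $v_n-w_n\to0$ by \eqref{lip}, so $\|u_n\|\le\|x_n-v_n\|/(\alpha\gamma_n)\to0$. By Lemma \ref{closed}, applied along subsequences, every weak sequential cluster point of $(x_n)_{n\in\Nbb}$ lies in $\zer(A+B)$. Lemma \ref{opial} now gives $x_n\rightharpoonup\bar x\in\zer(A+B)$, and $p_n\rightharpoonup\bar x$ by (i).
\end{proof}

\section{A Consequence for Primal-Dual Monotone Inclusions}

The primal-dual methods of \cite{Tongnoi} come from applying \eqref{alg} in a product space, following \cite{BAC,CP}, so they inherit the larger stepsize range.

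Let $A$ be maximally monotone on $\Hcal$, let $C:\Hcal\to\Hcal$ be monotone and $\nu$-Lipschitzian with $\nu>0$, and let $f\in\Hcal$. For $1\le i\le m$, let $B_i$ be maximally monotone on a real Hilbert space $\Gcal_i$, let $g_i\in\Gcal_i$, and let $L_i:\Hcal\to\Gcal_i$ be bounded and linear. We seek $(x,\xi_1,\dots,\xi_m)$ in $\mathcal K=\Hcal\oplus\Gcal_1\oplus\dots\oplus\Gcal_m$ such that
\begin{equation}\label{pd}
f-\sum_{i=1}^mL_i^*\xi_i\in Ax+Cx\qquad\text{and}\qquad\xi_i\in B_i(L_ix-g_i)\quad(1\le i\le m).
\end{equation}

\begin{corollary}
Suppose that \eqref{pd} has a solution. Put $\beta=\nu+(\sum_{i=1}^m\|L_i\|^2)^{1/2}$ and
\begin{align*}
\mathbf A(x,\xi_1,\dots,\xi_m)&=(Ax-f)\times(g_1+B_1^{-1}\xi_1)\times\dots\times(g_m+B_m^{-1}\xi_m),\\
\mathbf B(x,\xi_1,\dots,\xi_m)&=\Big(Cx+\sum_{i=1}^mL_i^*\xi_i,\,-L_1x,\dots,-L_mx\Big).
\end{align*}
Apply \eqref{alg} to $\mathbf A$ and $\mathbf B$ in $\mathcal K$, with metrics, stepsizes and errors as in Theorem \ref{main}. Then assertions (i) and (ii) of that theorem hold, and the weak limit solves \eqref{pd}.
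\end{corollary}

\begin{proof}
Inverses, translates and products of maximally monotone operators are maximally monotone, so $\mathbf A$ is. The operator $\mathbf B$ is the sum of $(x,\xi_1,\dots,\xi_m)\mapsto(Cx,0,\dots,0)$ and a skew linear operator of norm at most $\beta-\nu$, so it is monotone and $\beta$-Lipschitzian. The zeros of $\mathbf A+\mathbf B$ are exactly the solutions of \eqref{pd}, and Theorem \ref{main} applies.
\end{proof}

With block diagonal metrics, this is \cite[Corollary 12]{Tongnoi} under the weaker condition $\lambda<1/(2\mu\beta)$.

\end{document}
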